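\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Achieving Equilibrium in High Dimensions Is Exponentially Hard\\ under Non-Exponential Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

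\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of the model coefficients a randomized algorithm needs, in the worst case, to select an action according to an $\eps$-equilibrium of a stochastic control problem. The horizon is fixed, finitely many actions control the drift of a $d$-dimensional Brownian motion, the coefficients have bounded derivatives, and the discount function is an arbitrary fixed $C^2$ one. Under exponential discounting, polynomially many evaluations in $1/\eps$ suffice for all $d$. Under \emph{every} other discount function, the number is $\exp(\Theta(\eps^{-2/3}))$ once $d\ge\eps^{-2/3}$. The upper bound is attained by a multilevel Monte Carlo scheme for the entropy-regularized equilibrium at a temperature of order $\eps$. The lower bound applies to all algorithms and rests on a contagion among the agent's selves. An exponential lower bound, with a smaller power of $1/\eps$, persists when the equilibrium condition is required only on average along the agent's own trajectory. Thus, in this class of problems, equilibria can be achieved at a cost polynomial in $d$ and $1/\eps$ if and only if discounting is exponential.
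\end{abstract}

\section{Introduction}\label{sec:intro}
Since Bellman \cite{Bellman}, the main obstacle to solving control problems has been the dimension of the state. Chow and Tsitsiklis \cite{CT} proved that deterministic algorithms must in general pay a cost exponential in the dimension; Rust \cite{Rust} and Kearns et al.\ \cite{KMN} showed that random sampling removes this dependence in suitable discrete-time models. For diffusions, the multilevel Picard method of E et al.\ \cite{EHJK} and Hutzenthaler et al.\ \cite{HJK} evaluates the solution of a semilinear Hamilton--Jacobi--Bellman (HJB) equation at a cost polynomial in the dimension and the inverse accuracy, under dimension-free Lipschitz conditions.

Continuous-time reinforcement learning (RL) also relies on sampling. In the formulation of Wang et al.\ \cite{WZZ}, actions are randomized and their entropy is rewarded at a temperature $\lambda>0$. Convergence of the policy iteration algorithm (PIA) in this formulation was proved by Huang et al.\ \cite{HWZ}, Tran et al.\ \cite{TWZ} and Ma et al.\ \cite{MWZ}.

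When discounting is not exponential, the problem is \emph{time-inconsistent}, and the agent seeks an equilibrium among her successive selves; see \cite{Strotz,EP,Yong,BKM}. Huang, Yu and Zhang \cite{HYZ} proved that, for drift control, the PIA still converges exponentially fast, now to a regularized equilibrium. Zhang \cite{Zhang} built a model-free algorithm on this result, Guo et al.\ \cite{GHY} developed a policy gradient method, and Wang et al.\ \cite{WYZZ} obtained unregularized equilibria by letting $\lambda\downarrow0$.

These results suggest that an equilibrium might be no harder to reach than an optimal policy. They do not settle the matter. The constants in \cite{HYZ,Zhang} depend on $\lambda$ and on the dimension $d$, while the original problem is recovered only as $\lambda\downarrow0$. Nor is it easy to argue for the opposite conclusion. Approximate equilibria are far from unique, and an algorithm may return any of them. Moreover, nondegenerate noise smooths the continuation values, and a bounded drift cannot steer the state against that noise.

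In this paper, we determine the worst-case cost of achieving equilibrium. We fix a finite horizon, a finite action set and a $C^2$ discount function $\delta$, and let the action control the drift of a Brownian motion, with coefficients bounded along with their derivatives. An algorithm receives a time and a state, evaluates the coefficients at points of its choice, and returns an action. Let $\mathcal Q(d,\eps)$ be the least number of evaluations with which it can implement an $\eps$-equilibrium in all such models of dimension at most $d$. Theorem~\ref{thm:main} states that, for small $\eps$ and large $d$,
\[
\begin{aligned}
&\mathcal Q(d,\eps)\le C\eps^{-12}&&\text{if $\delta$ is exponential},\\
\exp\big(c\min\{d,\eps^{-2/3}\}\big)\le{}&\mathcal Q(d,\eps)\le\exp\big(C\eps^{-2/3}\big)&&\text{otherwise},
\end{aligned}
\]
with $c,C>0$ independent of $d$ and $\eps$. The first line is in the spirit of \cite{HJK}; the second is the main result. It covers hyperbolic discounting, any mixture of two distinct exponentials, and arbitrarily small non-exponential perturbations of an exponential.

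The exponent has a simple source. If the self at time $t+u$ is indifferent between two actions, the self at time $t$ has a stake of order $u$ in her choice. Differentiating in the state costs a factor $u^{-1/2}$. A change of behavior during a period of length $h$ can therefore shift earlier incentives by $\int_0^hu^{1/2}du\asymp h^{3/2}$. At accuracy $\eps$, a decision can thus be relayed through $1/h\asymp\eps^{-2/3}$ successive selves. For the upper bound, we build this time scale into a multilevel scheme for the regularized equilibrium of \cite{HYZ}. For the lower bound, we construct a model in which a small bonus, hidden in one of exponentially many places, sets off such a relay and reverses the initial decision in \emph{every} $\eps$-equilibrium. The idea of contagion comes from game theory; see Rubinstein \cite{Rub} and Frankel and Pauzner \cite{FP}.

The bonus in this construction lies where the state hardly ever goes. One might hope that the difficulty disappears if the equilibrium condition is imposed only on average along the agent's trajectory, as is natural in RL. Theorem~\ref{thm:path} shows that it does not: for every non-exponential $\delta$, at least $\exp(c\min\{d,\eps^{-\gamma}\})$ evaluations are needed, with an absolute constant $\gamma>0$. Here we make the selves compute an orthogonal transform of the hidden rewards. Each output depends on exponentially many inputs, while orthogonality prevents the selves' errors from being amplified.

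The closest earlier work is Wu \cite{Wu}, who showed that the sensitivity of a regularized equilibrium to the model can be exponential in a power of $1/\lambda$. Such a bound does not limit algorithms that evaluate the coefficients exactly, or that may return any approximate equilibrium; see Remark~\ref{rem:wu}. Computational hardness is known in discrete time, for exact equilibria under time-varying discounting \cite{Gan} and for the design of incentives for present-biased agents \cite{AK}. Our notion of algorithm follows the planning literature \cite{KMN,WAS}, in which Grill et al.\ \cite{Grill} used entropy regularization to obtain polynomial cost for time-consistent problems. To the best of our knowledge, no lower bound valid for all algorithms was known for time-inconsistent diffusion control.

The paper thus makes three contributions. First, it characterizes exponential discounting by computational cost, in parallel to Strotz's characterization by dynamic consistency. Second, it finds the exact power of $1/\eps$ in the exponent, and shows that entropy regularization attains it. Third, it shows that the difficulty is not caused by rarely visited states.

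All bounds are worst-case bounds. The upper bounds concern time inconsistency from discounting, with an uncontrolled diffusion coefficient. The lower bounds apply to any larger class of problems, including that of \cite{HYZ}. We do not determine the best power of $1/\eps$ for the on-path problem.

Section~\ref{sec:form} defines approximate equilibria and their cost. Section~\ref{sec:ml} analyzes the multilevel scheme. Section~\ref{sec:cost} proves the main theorem, and Section~\ref{sec:path} treats on-path equilibria.

\subsection{Notation throughout the paper}
We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a linear or bilinear map, and $|\cdot|_1,|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms. For a function $\varphi(t,x)$, set
\[
\|\varphi\|:=\sup_{t,x}\max\{|\varphi|,|\varphi_t|,|\varphi_x|,|\varphi_{xx}|\},
\]
where these derivatives are required to be continuous. The map $\clip_\rho$ truncates each entry of a vector to $[-\rho,\rho]$, and $\clip:=\clip_1$. The letter $N$ denotes a standard Gaussian vector, and $P_u\varphi(x):=\E[\varphi(x+\sqrt uN)]$. For bounded Borel $\varphi$,
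\[
\nabla P_u\varphi(x)=u^{-1/2}\,\E[N\varphi(x+\sqrt uN)].
\]
Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the horizon, the number of actions and $\delta$, and \emph{never on the dimension}.

\section{Problem Formulation}\label{sec:form}
Fix $T>0$ and a set $\A$ of $\ell\ge2$ actions. A \emph{model} of dimension $d$ consists of a drift $b:[0,T]\times\Rb^d\times\A\to\Rb^d$, a running reward $r:[0,T]\times\Rb^d\times\A\to\Rb$ and a terminal reward $F:\Rb^d\to\Rb$. The following conditions are in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] The discount function $\delta\in C^2([0,T])$ is positive and nonincreasing, with $\delta(0)=1$.
\item[(ii)] The norms $\|b(\cdot,\cdot,a)\|$, $\|r(\cdot,\cdot,a)\|$ and $\|F\|$ are at most $1$ for all $a\in\A$, and $F$ has bounded continuous third derivatives.
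\end{enumerate}
\end{assumption}

We call $\delta$ \emph{exponential} if $\delta(s)=e^{-\rho s}$ on $[0,T]$ for some $\rho\ge0$. Let $\mathcal M_d$ be the set of models of dimension at most $d$ that satisfy (ii).

A \emph{policy} is a Borel map $\pi$ from $[0,T]\times\Rb^d$ to the probability vectors on $\A$. Let $b^\pi$ and $r^\pi$ be the averages of $b$ and $r$ under $\pi$. The state equation
\[
dX_s=b^\pi(s,X_s)\,ds+dW_s,\qquad X_t=x,
\]
has a unique strong solution \cite{Ver}. For $0\le\tau\le t\le T$, the self at time $\tau$ values the continuation from $(t,x)$ at
\begin{equation}\label{V}
V^\pi(\tau,t,x):=\E^\pi_{t,x}\Big[\int_t^T\delta(s-\tau)\,r^\pi(s,X_s)\,ds+\delta(T-\tau)F(X_T)\Big].
\end{equation}
The objective of the current self is $V^\pi(t,t,x)$. We will repeatedly use the following standard estimate, whose constant is dimension-free.

\begin{lemma}\label{lem:lin}
Let $\beta,f$ be bounded Borel functions on $[t_0,T]\times\Rb^d$ with $|\beta|\le1$, and let $\Phi$ be bounded with a bounded continuous gradient. Set $v(t,x):=\E_{t,x}[\int_t^Tf(s,X_s)ds+\Phi(X_T)]$, where $dX=\beta\,ds+dW$. Then $v$ is $C^1$ in $x$, $\sup|v_x|\le C(\sup|f|+\sup|\Phi_x|)$, and
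\begin{equation}\label{duhamel}
v_x(t,x)=\nabla P_{T-t}\Phi(x)+\int_0^{T-t}u^{-1/2}\,\E\big[N(f+\beta\cdot v_x)(t+u,x+\sqrt uN)\big]du.
\end{equation}
\end{lemma}
\begin{proof}
For a unit vector $e$ we have $\E|e\cdot N|\le1$, and $\int_0^\infty u^{-1/2}e^{-16u}du<\frac12$. Hence the right side of \eqref{duhamel}, as a map of the bounded field $v_x$, is a $\frac12$-contraction for the norm $\sup e^{-16(T-t)}|\cdot|$. Its fixed point $G$ obeys the stated bound and is the gradient of $\tilde v:=P_{T-t}\Phi+\int_t^TP_{s-t}(f+\beta\cdot G)(s,\cdot)ds$. For $t<T$, the function $\tilde v$ is a $W^{1,2}_{p,\rm loc}$ solution, for all $p<\infty$, of $\tilde v_t+\frac12\Delta\tilde v+\beta\cdot\tilde v_x+f=0$. The It\^o--Krylov formula \cite[Section 2.10]{Kry} gives $\tilde v=v$.
\end{proof}

\subsection{Approximate Equilibria}
Define the \emph{score} and the \emph{gap} of a policy by
\[
q^\pi(t,x,a):=r(t,x,a)+b(t,x,a)\cdot V^\pi_x(t,t,x),\qquad
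g^\pi(t,x):=\max_aq^\pi(t,x,a)-\pi(t,x)\cdot q^\pi(t,x,\cdot).
\]
For a regular policy, $g^\pi(t,x)$ is the largest rate at which the self at $(t,x)$ gains from an infinitesimally short deviation, so that $g^\pi\equiv0$ is the usual equilibrium condition; see \cite[Section 2.1]{HYZ}. By Lemma~\ref{lem:lin}, $0\le g^\pi\le C$ for every policy.

\begin{definition}\label{def:eq}
A policy $\pi$ is an \emph{$\eps$-equilibrium} if $g^\pi\le\eps$ on $[0,T)\times\Rb^d$. It is an \emph{on-path $\eps$-equilibrium} if
\[
\E^\pi_{0,0}\Big[\frac1T\int_0^Tg^\pi(t,X_t)\,dt\Big]\le\eps.
\]
\end{definition}

The first notion is the diffusion analogue of the one introduced by Dong et al.\ \cite{DWZ} for Markov chains. It implies the second. If $\delta$ is exponential, It\^o's formula shows that an $\eps$-equilibrium is $T\eps$-optimal from every initial point.

\subsection{Planners and Their Cost}
A \emph{query} at $(t,x)$ returns $b(t,x,\cdot)$, $r(t,x,\cdot)$ and $F(x)$ exactly. A \emph{planner} is a measurable randomized algorithm that knows $T,\A,\delta,\eps$ and the dimension, and otherwise sees the model only through adaptive queries. When called at $(t,x)$, it returns an action. It may use a \emph{seed}, drawn once and shared by all calls, as well as fresh random numbers in each call. Given the model and the seed, the law of its output is a policy. Its \emph{cost} is the largest number of queries made in one call; all other computation is free.

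\begin{definition}
Let $\mathcal Q(d,\eps)$ be the least cost of a planner whose policy, for each model in $\mathcal M_d$, is an $\eps$-equilibrium with probability at least $2/3$ over the seed. Define $\mathcal Q^{\rm path}(d,\eps)\le\mathcal Q(d,\eps)$ in the same way with on-path $\eps$-equilibria.
\end{definition}

A method that first trains on $Q$ queries and then returns a policy, such as a neural network, is a planner of cost $Q$: each call can replay the training from the seed. Our lower bounds remain valid if queries also return derivatives. In each family of hard models only $r$ varies, so the bounds also hold when $b$ and $F$ are known and state trajectories can be simulated for free.

\section{A Multilevel Approximation Result}\label{sec:ml}
Fix $\lambda\in(0,1]$. For $p\in\Rb^\ell$, set
\[
H(p):=\lambda\ln\sum_ae^{p_a/\lambda},\qquad \Gamma(p)_a:=e^{(p_a-H(p))/\lambda}.
\]
With $\mathcal H\in[0,\ln\ell]$ denoting Shannon entropy, we have $H(p)=\Gamma(p)\cdot p+\lambda\mathcal H(\Gamma(p))$ and
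\begin{equation}\label{softmax}
|H(p)-H(p')|\le|p-p'|_\infty,\qquad|\Gamma(p)-\Gamma(p')|_1\le\tfrac2\lambda|p-p'|_\infty.
\end{equation}

Identify each action with an interval of unit length. Then \cite[Theorem 4.1]{HYZ} provides the regularized equilibrium, which is a policy $\pi^\lambda$ with the following property. Let $V^\lambda$ be given by \eqref{V} with $\pi=\pi^\lambda$ and with $r^\pi$ replaced by $r^{\pi^\lambda}+\lambda\mathcal H(\pi^\lambda)$, and define $q^\lambda(\tau,t,x)\in\Rb^\ell$ by
\[
q^\lambda(\tau,t,x)_a:=\delta(t-\tau)r(t,x,a)+b(t,x,a)\cdot V^\lambda_x(\tau,t,x).
\]
Then $V^\lambda$ is $C^{1,2}$ in $(t,x)$ with bounded derivatives, and $\pi^\lambda(t,x)=\Gamma(q^\lambda(t,t,x))$. We use none of the quantitative bounds of \cite{HYZ}.

\begin{lemma}\label{lem:apriori}
We have $|q^\lambda|\le C$. There is a constant $K=K(T,\ell,\delta)$, equal to $0$ if $\delta$ is exponential, such that
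\begin{equation}\label{offdiag}
|q^\lambda(\tau,t,x)-\delta(t-\tau)q^\lambda(t,t,x)|_\infty\le K(t-\tau).
\end{equation}
Moreover, any policy with $\sup|\pi-\pi^\lambda|_1\le\eta$ is a $C(\lambda+\eta)$-equilibrium.
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:lin}. For fixed $\tau\le t$, the function $V^\lambda(\tau,t,\cdot)-\delta(t-\tau)V^\lambda(t,t,\cdot)$ is an expected reward in which time $s$ has weight $\delta(s-\tau)-\delta(t-\tau)\delta(s-t)$. This weight is at most $2\sup|\delta'|\,(t-\tau)$ in absolute value, and vanishes if $\delta$ is exponential. Lemma~\ref{lem:lin} gives \eqref{offdiag}. Next, It\^o's formula yields
\[
(V^\pi-V^\lambda)(\tau,t,x)=\E^\pi_{t,x}\int_t^T\big[(\pi-\pi^\lambda)\cdot q^\lambda(\tau,\cdot,\cdot)-\lambda\delta(s-\tau)\mathcal H(\pi^\lambda)\big](s,X_s)\,ds.
\]
By Lemma~\ref{lem:lin} again, $|q^\pi(t,x,\cdot)-q^\lambda(t,t,x)|\le C(\lambda+\eta)$. The last claim follows because $\max_ap_a-\Gamma(p)\cdot p\le\lambda\ln\ell$.
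\end{proof}

\begin{prop}\label{prop:ml}
For $\lambda,\eta\in(0,1]$, there is a randomized algorithm that, for any model and any $(t,x)$ with $t<T$, returns $\hat q\in\Rb^\ell$ with $\E|\hat q-q^\lambda(t,t,x)|^2\le\eta^2$, using at most
\[
C\eta^{-6}\exp\big(C(K/\lambda)^{2/3}\big)
\]
queries.
\end{prop}

\subsection{Proof of Proposition~\ref{prop:ml}}
We use the multilevel recursion of \cite{EHJK,HJK}. The new ingredients are a truncation based on \eqref{offdiag} and a norm adapted to it.

\medskip\noindent{\bf Step 1: Represent $q^\lambda$ as a fixed point.}
For $p,p'\in\Rb^\ell$, set
\[
\Psi(\tau,s;p,p'):=\delta(s-\tau)H(p')+\Gamma(p')\cdot\clip_{K(s-\tau)}\big(p-\delta(s-\tau)p'\big).
\]
By \eqref{softmax}, $\Psi$ is $1$-Lipschitz in $p$ and $(2+2K(s-\tau)/\lambda)$-Lipschitz in $p'$. At $p=q^\lambda(\tau,s,x)$ and $p'=q^\lambda(s,s,x)$ the truncation is inactive, so that
\[
\Psi(\tau,s;p,p')=\pi^\lambda(s,x)\cdot q^\lambda(\tau,s,x)+\lambda\delta(s-\tau)\mathcal H(\pi^\lambda(s,x)).
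\]
This is the term $f+\beta\cdot v_x$ in \eqref{duhamel} for $v=V^\lambda(\tau,\cdot,\cdot)$.

Let $h\in(0,1]$, to be chosen. Draw $u>0$, independently of $N$, with density $e^{-u/h}/(c_*\sqrt{hu})$, where $c_*:=\int_0^\infty v^{-1/2}e^{-v}dv$. Put $s:=t+u$ and $x':=x+\sqrt uN$. Let $\varphi(\tau,t,x)\in\Rb^\ell$ be a randomized procedure, each call of which uses fresh random numbers. Define another such procedure by
\begin{align*}
\mathcal T\varphi(\tau,t,x)_a:={}&\delta(t-\tau)r(t,x,a)+(b(t,x,a)\cdot N)\,\delta(T-\tau)\frac{F(x+\sqrt{T-t}N)-F(x-\sqrt{T-t}N)}{2\sqrt{T-t}}\\
&+(b(t,x,a)\cdot N)\,\one_{\{s<T\}}\,c_*\sqrt h\,e^{u/h}\,\Psi\big(\tau,s;\varphi(\tau,s,x'),\varphi(s,s,x')\big).
\end{align*}
By \eqref{duhamel}, $\E[\mathcal Tq^\lambda]=q^\lambda$.

\medskip\noindent{\bf Step 2: Show that $\mathcal T$ contracts in mean square.}
Set
\[
\omega(\tau,t):=\Big(1+\frac{t-\tau}h\Big)e^{(T-t)/h},\qquad
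\|\varphi\|_\omega:=\sup_{\tau\le t<T,\ x}\frac{(\E|\varphi(\tau,t,x)|^2)^{1/2}}{\omega(\tau,t)}.
\]
The difference quotient of $F$ above is a centered $1$-Lipschitz function of $N$. By Gaussian concentration, its fourth moment is bounded by an absolute constant. Since $|\Psi(\tau,s;0,0)|\le\ln\ell$ and $\one_{\{s<T\}}e^{u/h}\le\omega(\tau,t)$, we obtain $\|\mathcal T0\|_\omega\le C$. Next, for $s<T$,
\[
e^{u/h}\frac{\omega(\tau,s)}{\omega(\tau,t)}\le1+\frac uh,\qquad
e^{u/h}\frac{\omega(s,s)}{\omega(\tau,t)}\le1,\qquad
(s-\tau)\,e^{u/h}\frac{\omega(s,s)}{\omega(\tau,t)}\le h\Big(1+\frac uh\Big).
\]
The law of $u/h$ does not depend on $h$, and $\E(b\cdot N)^2\le1$. Use the same $(u,N)$ in $\mathcal T\varphi$ and $\mathcal Tq^\lambda$, and condition on it. The Lipschitz bounds on $\Psi$ then give
\begin{equation}\label{contr}
\|\mathcal T\varphi-\mathcal Tq^\lambda\|_\omega\le C\Big(\sqrt h+\frac{Kh^{3/2}}\lambda\Big)\|\varphi-q^\lambda\|_\omega\le\frac1{10}\|\varphi-q^\lambda\|_\omega,
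\end{equation}
where we have chosen $h:=c/(1+(K/\lambda)^{2/3})$ with $c$ small.

\medskip\noindent{\bf Step 3: Run the multilevel recursion.}
Let $\langle Y\rangle_M$ denote the average of $M$ independent copies of $Y$. Set $q_0:=0$ and
\[
q_n:=\langle\mathcal Tq_0\rangle_{16^n}+\sum_{j=1}^{n-1}\langle\mathcal Tq_j-\mathcal Tq_{j-1}\rangle_{16^{n-j}},
\]
where the two terms of each difference share $(u,N)$. The expectations telescope to $\E q_n=\E[\mathcal Tq_{n-1}]$. Separating bias from variance and using \eqref{contr}, we find that $e_n:=\|q_n-q^\lambda\|_\omega$ satisfies $e_0\le C_1$ and
\[
e_n\le\frac{e_{n-1}}{10}+C_14^{-n}+\frac1{10}\sum_{j=1}^{n-1}4^{-(n-j)}(e_j+e_{j-1})
\]
for a constant $C_1$. By induction $e_n\le C_12^{-n}$, since the three terms contribute at most $\frac15$, $\frac12$ and $\frac3{10}$ of this bound. The number $Q_n$ of queries in a call of $q_n$ satisfies $Q_0=0$ and
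\[
Q_n\le3\cdot16^n+\sum_{j=1}^{n-1}16^{n-j}(3+2Q_j+2Q_{j-1}),
\]
so that $Q_n\le4\cdot64^n$, again by induction. As $\omega(t,t)\le e^{T/h}$, it suffices to take $\hat q:=q_n(t,t,x)$ for the least $n$ with $C_1e^{T/h}2^{-n}\le\eta$. The cost is at most $C(e^{T/h}/\eta)^6$. \qed

\section{The Cost of Achieving Equilibrium}\label{sec:cost}
We can now state the main result. Its last part shows that the dependence on $\lambda$ in Proposition~\ref{prop:ml} is optimal, up to the constant in the exponent.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are constants $c,C,\eps_0,d_0>0$, depending only on $T$, $\ell$ and $\delta$, such that the following hold for $\eps,\lambda\in(0,\eps_0]$.
\begin{itemize}
\item[(i)] If $\delta$ is exponential, then $\mathcal Q(d,\eps)\le C\eps^{-12}$ for all $d$.
\item[(ii)] If $\delta$ is not exponential, then for all $d\ge d_0$,
\[
\exp\big(c\min\{d,\eps^{-2/3}\}\big)\le\mathcal Q(d,\eps)\le\exp\big(C\eps^{-2/3}\big).
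\]
\item[(iii)] Let $\delta$ be non-exponential and $d\ge d_0$. Suppose that a randomized algorithm, for every model in $\mathcal M_d$ and every given $(t,x,a)$, estimates $\pi^\lambda(t,x)_a$ within $1/4$ with probability at least $2/3$. Then it makes at least $\exp(c\min\{d,\lambda^{-2/3}\})$ queries in the worst case.
\end{itemize}
\end{theorem}

All our hard models have the following form. The state is $x=(w,y,z)$ with $w\in\Rb$, and $F(x)=\sin w$. There are two actions, $1$ and $a_0\in\{0,-1\}$; any further actions are copies of $a_0$. Given a vector field $b(t,x)$ with $w$-component $b^w$ and a function $m(t,x)$, set
\begin{equation}\label{hard}
\begin{gathered}
b(t,x,a):=a\,b(t,x),\qquad r(t,x,a):=-a\big(\delta(T-t)\mathfrak c(t,x)+m(t,x)\big),\\
\text{where}\quad\mathfrak c(t,x):=b(t,x)\cdot\nabla P_{T-t}F(x)=e^{-(T-t)/2}\,b^w(t,x)\cos w.
\end{gathered}
\end{equation}
Thus the running cost offsets the effect of the action on $F$, as the acting self sees it, up to a margin $m$. Earlier selves weigh the same two effects differently, and the discrepancy is
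\[
k(\tau,s):=\delta(T-\tau)-\delta(s-\tau)\delta(T-s),\qquad|k(\tau,s)|\le C(s-\tau).
\]

\begin{lemma}\label{lem:two}
Consider a model \eqref{hard} with $|b|\le1$, and a policy $\pi$ with mean action $\bar a(t,x)$.
\begin{itemize}
\item[(i)] The function $U(\tau,t,x):=V^\pi(\tau,t,x)-\delta(T-\tau)P_{T-t}F(x)$ satisfies
\begin{equation}\label{U}
U(\tau,t,x)=\E^\pi_{t,x}\int_t^T\big[\bar a\,\big(k(\tau,s)\mathfrak c-\delta(s-\tau)m\big)\big](s,X_s)\,ds.
\end{equation}
With $G(t,x):=U_x(t,t,x)$ and $A:=b\cdot G-m$, the gap is $g^\pi=\max\{A,a_0A\}-\bar aA$. Moreover,
\begin{equation}\label{G}
G(t,x)=\int_0^{T-t}u^{-1/2}\,\E\big[N\big(k(t,t+u)\,\bar a\mathfrak c+\mathcal R_t\big)(t+u,x+\sqrt uN)\big]du,
\end{equation}
where $\mathcal R_t(s,\cdot):=\bar a\,\big(b\cdot U_x(t,s,\cdot)-\delta(s-t)m\big)$, with $\bar a,b,m$ evaluated at time $s$.
\item[(ii)] If $\delta$ is not exponential, there are $0<t_-<t_+<T$, a sign $\sigma\in\{\pm1\}$, and $c_0>0$, $u_0\in(0,T-t_+)$, such that
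\begin{equation}\label{ksign}
\sigma k(t,t+u)\ge c_0u\qquad\text{for }t\in[t_-,t_+],\ u\in[0,u_0].
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
By It\^o's formula, $\E^\pi_{t,x}F(X_T)=P_{T-t}F(x)+\E^\pi_{t,x}\int_t^T(\bar a\mathfrak c)(s,X_s)ds$, which gives \eqref{U}. It follows that $q^\pi(t,x,a)=aA(t,x)$, and \eqref{G} is \eqref{duhamel}. For (ii), Taylor's formula gives
\[
k(t,t+u)=u\big(\delta'(T-t)-\delta'(0)\delta(T-t)\big)+O(u^2).
\]
The coefficient of $u$ is continuous in $t$, and it vanishes identically only if $\delta$ is exponential.
\end{proof}

Property \eqref{ksign} is all that the lower bounds use about non-exponential discounting.

We now describe the contagion model. Let $y\in\Rb$, $z\in\Rb^n$ and $a_0=0$. Fix a smooth $\phi:\Rb\to[0,\infty)$ with $\phi=0$ on $[-1,1]$ and $\phi(v)=|v|$ for $|v|\ge2$. For small $\theta,\kappa,h>0$ and a smooth $\chi:\Rb^n\to[0,1]$, set
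\begin{equation}\label{contagion}
\begin{gathered}
\xi:=\frac y{\sqrt h}-\frac{t-t_-}h,\qquad b:=\kappa e_y+\sigma\kappa^2\cos w\,e_w,\qquad\mu:=\tfrac12c_1\theta\kappa^3h^{3/2},\\
m:=\mu\big(1-2\chi(z)\big)+\theta\tanh\big(\theta^2h\,\phi(\xi/\theta)\big).
\end{gathered}
\end{equation}
Here $e_w,e_y$ are the coordinate vectors, and $c_1\in(0,1]$ is the constant in \eqref{spread} below, which depends only on $T$ and $\delta$. The margin is small only in the fast-moving strip $\{|\xi|\le2\theta\}$, and the hidden bonus is $2\mu\chi$. Direct differentiation shows that the second term of $m$ has norm at most $C\theta$. Hence, if $\|\chi\|\le C/h$ and $\theta,\kappa,h$ are small, the model belongs to $\mathcal M_{n+2}$.

\begin{prop}\label{prop:contagion}
Let $\delta$ be non-exponential. One can choose arbitrarily small $\theta,\kappa>0$, and then $h_0,\eps_1>0$, all independent of $n$ and $\chi$, so that the following holds. Let $h\le h_0$, $\eps\le\eps_1h^{3/2}$ and $R:=3n\sqrt h$. Then every $\eps$-equilibrium of the model \eqref{hard}, \eqref{contagion} satisfies:
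\begin{itemize}
\item[(i)] $\bar a(t_-,0)\le1/8$ if $\chi\equiv0$;
\item[(ii)] $\bar a(t_-,0)\ge7/8$ if $\chi=1$ on a closed ball of radius $R$ whose center $z^*$ satisfies $|z^*|\le(t_+-t_-)/(2\sqrt h)$.
\end{itemize}
\end{prop}

\subsection{Proof of Proposition~\ref{prop:contagion}}
We take $\theta<1/8$ small, then $\kappa$ small depending on $\theta$, and then $h_0$ and $\eps_1$ small depending on both. In particular, $\eps\le\mu/16$. Constants $C$ do not depend on these parameters, while $C_\theta$ may depend on $\theta$. We have $\mathfrak c=\sigma\kappa^2e^{-(T-t)/2}\cos^2w$, $|b|\le2\kappa$ and $m\ge-\mu$. The equilibrium condition reads
\begin{equation}\label{eqcond}
(1-\bar a)A^++\bar aA^-\le\eps.
\end{equation}
For $|\xi|\ge2\theta$, the second term of $m$ equals $\theta\tanh(\theta h|\xi|)\ge\theta^3h\ge2\mu$. Therefore
\begin{equation}\label{margin}
m\ge\tfrac14\theta^3\min\{1,h(1+|\xi|)\}\qquad\text{if }|\xi|\ge2\theta.
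\end{equation}
When using \eqref{G}, we write $u=hv$, $s=t+hv$ and $x'=(w',y',z')=x+\sqrt{hv}N$. The value of $\xi$ at $(s,x')$ is then
\[
\xi_v:=\xi+\sqrt vN_y-v.
\]

\medskip\noindent{\bf Step 1: Show that action $1$ is rare outside the strip.}
Let $S:=\sup|G|$, which is finite by Lemma~\ref{lem:lin}. From \eqref{eqcond} we have $\bar aA\ge-\eps$, and hence $\bar am\le\eps+2\kappa S\bar a$. Together with $m\ge-\mu$, this gives
\[
|\bar am|\le\mu+2\kappa S\bar a.
\]
Applying Lemma~\ref{lem:lin} to \eqref{U} yields $S\le C(\kappa^2+\mu+\kappa S)$. Thus $S\le C\kappa^2$ and $|\bar am|\le C\kappa^3$. Since $k(\tau,s)$ and $\delta(s-\tau)$ are Lipschitz in $\tau$, the same lemma applied to $U(t,\cdot,\cdot)-U(s,\cdot,\cdot)$ gives $|U_x(t,s,\cdot)|\le S+C\kappa^2(s-t)$. Consequently,
\begin{equation}\label{R}
|\mathcal R_t(t+u,\cdot)|\le\mu+C\bar a\,(\kappa S+\kappa^3u).
\end{equation}

Let $\Lambda:=\max\{2\theta,16\kappa S/(\theta^3h)\}$. As $4\kappa S\le C\kappa^3\le\theta^3/4$, \eqref{margin} shows that $m\ge4\kappa S$ where $|\xi|>\Lambda$. There $A\le-m/2$, so that $\bar a\le2\eps/m$ by \eqref{eqcond}. Hence, everywhere,
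\begin{equation}\label{abound}
\bar a\le\one_{\{|\xi|\le\Lambda\}}+C_\theta\,\eps\Big(1+\frac1{h(1+|\xi|)}\Big).
\end{equation}
For fixed $N$ and $v\ge N_y^2$, we have $\frac d{dv}\xi_v\le-\frac12$. So for each $\rho>0$, the set $\{v\ge N_y^2:|\xi_v|\le\rho\}$ has measure at most $4\rho$. Integrating \eqref{abound}, we get
\[
\int_0^{T-t}\bar a(t+u,x+\sqrt uN)\,du\le C(1+N_y^2)\big(h+h\Lambda+C_\theta\,\eps\ln(1/h)\big).
\]
Take the inner product of \eqref{G} with a unit vector, and use \eqref{R} and $|k(t,t+u)\mathfrak c|\le C\kappa^2u$. This gives
\[
S\le C(\mu+\kappa S)+C\kappa^2\big(h+\kappa S/\theta^3+C_\theta\,\eps\ln(1/h)\big).
\]
For small $\kappa$ and $h$, we conclude that $S\le C\kappa^2h$, and then that $\Lambda=2\theta$.

\medskip\noindent{\bf Step 2: Isolate the leading term inside the strip.}
Fix $(t,x)$ with $|\xi|\le2\theta$. We claim that
\begin{equation}\label{lead}
\big|b\cdot G(t,x)-\kappa^3h^{3/2}\mathcal I(t,x)\big|\le\mu/4,
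\end{equation}
where
\[
\mathcal I(t,x):=\int_{4\theta}^{1/\theta}\one_{\{s<T\}}\frac{\sigma k(t,s)}{h\sqrt v}\,e^{-(T-s)/2}\,\E\big[N_y\cos^2(w')\,\bar a(s,x')\one_{\{|\xi_v|\le2\theta\}}\big]dv.
\]
By Step 1, $|\mathcal R_t|\le\mu+C\kappa^3\bar a\,(h+u)$. The term $\mu$ contributes at most $C\kappa\mu$ to $b\cdot G$. For $v\ge1$, we have $\xi_v\le\frac14-\frac v2$ unless $N_y\ge\sqrt v/2$, an event of probability at most $e^{-v/8}$. With $\bar N:=|N_w|+|N_y|$, it follows that for all $v>0$,
\begin{equation}\label{tails}
\E\big[\bar N\one_{\{|\xi_v|\le2\theta\}}\big]\le Ce^{-v/16},\qquad
\E\Big[\frac{\bar N}{1+|\xi_v|}\Big]\le\frac C{1+v}.
\end{equation}
By \eqref{abound} and the second bound in \eqref{tails}, the remaining terms on the event $\{|\xi_v|>2\theta\}$ contribute at most
\[
C_\theta\,\eps\int_0^Tu^{-1/2}(h+u)\Big(1+\frac1{h+u}\Big)du\le C_\theta\,\eps.
\]
On the event $\{|\xi_v|\le2\theta\}$ we use the first bound in \eqref{tails}. The rest of $\mathcal R_t$ and the $w$-component of $b(t,x)$ each contribute at most $C\kappa^4h^{3/2}$. What remains is $\kappa^3h^{3/2}$ times the integral defining $\mathcal I$, extended to all $v>0$. The ranges $v<4\theta$ and $v>1/\theta$ contribute at most $C\theta^{3/2}$ to this integral. The left side of \eqref{lead} is therefore at most
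\[
C\kappa^3h^{3/2}(\theta^{3/2}+\kappa)+C\kappa\mu+C_\theta\,\eps,
\]
which is at most $\mu/4$ by our order of choices.

We record two properties of $\mathcal I$. First, by \eqref{tails},
\begin{equation}\label{Iup}
|\mathcal I(t,x)|\le C\sup\{\bar a(s,x'):t+4\theta h\le s<T,\ (s,x')\text{ in the strip}\}.
\end{equation}
Second, if $v\ge4\theta$ and $|\xi_v|\le2\theta$, then $\sqrt vN_y\ge v-4\theta\ge0$. By \eqref{ksign}, with $h/\theta\le u_0$, the integrand of $\mathcal I$ is thus \emph{nonnegative} whenever $t\in[t_-,t_+]$.

\medskip\noindent{\bf Step 3: Prove (i).}
Here $m\ge\mu$. We show that $\bar a\le2\eps/\mu$ in the strip, by backward induction in time steps of length $4\theta h$. Suppose this holds from time $t+4\theta h$ on, which is vacuous if $t+4\theta h\ge T$. By \eqref{Iup}, $\kappa^3h^{3/2}|\mathcal I(t,x)|\le C_\theta\,\eps\le\mu/4$. Then $A(t,x)\le-\mu/2$ by \eqref{lead}, and $\bar a(t,x)\le2\eps/\mu$ by \eqref{eqcond}. The point $(t_-,0)$ lies in the strip, and $2\eps/\mu\le1/8$.

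\medskip\noindent{\bf Step 4: Prove (ii).}
Let $R_j:=R+j\sqrt h$ and
\[
D_j:=\{(t,x):t_-\le t\le t_+-2jh,\ |\xi|\le\theta,\ |w|\le1,\ |z-z^*|\le R_j\}.
\]
We show by induction that $A\ge\mu/2$ on $D_j$. By \eqref{eqcond}, this implies $\bar a\ge7/8$ there. On $D_0$ we have $m=-\mu$ and $\mathcal I\ge0$, so the claim follows from \eqref{lead}.

Suppose the claim holds on $D_j$, and let $(t,x)\in D_{j+1}\setminus D_j$. Then $R_j<|z-z^*|\le R_j+\sqrt h$. For $v\in[1,2]$, consider three independent events.
\begin{itemize}
\item The event $|\xi_v|\le\theta$ confines $N_y$ to an interval of length at least $\theta$ inside $[\frac34,2]$. Its probability is at least $c\theta$.
\item The event $|w'|\le1$ has probability at least $c$.
\item With probability at least $c$, the component of $z'-z$ along $z-z^*$ lies in $[-3\sqrt h,-2\sqrt h]$, and the orthogonal component has squared length at most $4nh$. In this case, since $R_j\ge3n\sqrt h$,
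\[
|z'-z^*|^2\le(R_j-\sqrt h)^2+4nh\le R_j^2.
\]
\end{itemize}
On their intersection $(s,x')\in D_j$, so that $\bar a(s,x')\ge7/8$. Using \eqref{ksign} and the nonnegativity of the integrand, we get
\begin{equation}\label{spread}
\mathcal I(t,x)\ge c_1\theta,
\end{equation}
with $c_1$ depending only on $T$ and $\delta$. As $m\le\mu$ on $D_{j+1}$, \eqref{lead} gives $A\ge2\mu-\mu/4-\mu\ge\mu/2$. This completes the induction. For $j=\lfloor(t_+-t_-)/(2h)\rfloor$ we have $R_j\ge|z^*|$, and so $(t_-,0)\in D_j$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
{\bf Step 1: The upper bounds.}
Let the planner compute $\hat q$ from Proposition~\ref{prop:ml} with $\eta=\lambda^2$, and draw its action from $\Gamma(\hat q)$. By \eqref{softmax}, its policy satisfies $\sup|\pi-\pi^\lambda|_1\le2\lambda$. By Lemma~\ref{lem:apriori}, it is an $\eps$-equilibrium for $\lambda=c\eps$. The cost is at most $C\eps^{-12}\exp(C(K/\eps)^{2/3})$. This proves (i) and the upper bound in (ii).

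\medskip\noindent{\bf Step 2: The lower bound in (ii).}
Set $h:=(\eps/\eps_1)^{2/3}$ and $n:=\min\{d-2,\lfloor(t_+-t_-)/(48h)\rfloor\}$, so that $8R\le(t_+-t_-)/(2\sqrt h)$. A maximal $4R$-separated subset of the ball of radius $8R$ about $0\in\Rb^n$ has at least $2^n$ points, by comparison of volumes. For $2^n$ of these points $z_i$, set $\chi_i(z):=\chi_*(|z-z_i|/R)$. Here $\chi_*$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[\frac32,\infty)$. The $\chi_i$ have disjoint supports, and $\|\chi_i\|\le C/h$.

Call an admissible planner of cost $Q$ at $(t_-,0)$, and apply Proposition~\ref{prop:contagion}. If $\chi\equiv0$, it returns action $1$ with probability at most $\frac23\cdot\frac18+\frac13=\frac5{12}$. If $\chi=\chi_i$, it does so with probability at least $\frac23\cdot\frac78=\frac7{12}$. With the same random numbers, the two runs agree unless the first one queries a point with $z\in\operatorname{supp}\chi_i$. This must therefore happen with probability at least $1/6$. Summing over $i$ gives $Q\ge2^n/6$, which proves (ii).

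\medskip\noindent{\bf Step 3: Proof of (iii).}
By Lemma~\ref{lem:apriori}, $\pi^\lambda$ is a $C\lambda$-equilibrium. Use the models of Step 2 with $\eps=C\lambda$. An estimate of $\pi^\lambda(t_-,0)_1$ within $1/4$ distinguishes $\chi\equiv0$ from each $\chi_i$. The same counting argument shows that it requires $2^n/3$ queries. \qed

\subsection{Discussions}
We first relate Theorem~\ref{thm:main} to the fixed-temperature theory.

\begin{remark}[Comparison with \cite{HYZ}]
The PIA of \cite{HYZ} converges exponentially in each of our hard models, for every $\lambda>0$. Proposition~\ref{prop:ml} complements that result: at a fixed temperature, the regularized equilibrium can be evaluated with a number of queries that is polynomial in the inverse accuracy and independent of $d$. Under exponential discounting, the temperature can be lowered at polynomial cost. Under any other discounting, Theorem~\ref{thm:main}~(iii) shows that lowering it costs $\exp(c\lambda^{-2/3})$ in high dimensions, however the iteration is implemented.
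\end{remark}

\begin{remark}[Comparison with \cite{Wu}]\label{rem:wu}
In \cite{Wu}, a causal kernel of smoothing order $\alpha$ with positive feedback amplifies perturbations of the model by about $\exp(c\lambda^{-1/\alpha})$. Our exponent corresponds to $\alpha=3/2$. Sensitivity alone does not imply a large cost, because the exact equilibrium of a slightly perturbed model is an approximate equilibrium of the original one. The bonus in \eqref{contagion} is a large multiple of $\eps$ and cannot be ignored in this way. The difficulty is to find it.
\end{remark}

The obstruction does not disappear when the coefficients are given by explicit formulas.

\begin{remark}[Known coefficients]
Suppose that $\delta$ is non-exponential and computable in polynomial time, as is $\delta(s)=1/(1+s)$. Given a Boolean formula in $n$ variables, let $\chi$ be the sum of the bumps $\chi_*(|z-4R\iota|/R)$ over its satisfying assignments $\iota\in\{0,1\}^n$. To evaluate $\chi(z)$, one rounds $z/(4R)$ and checks a single assignment. Take $h=cn^{-3/2}$, so that all centers satisfy the condition in Proposition~\ref{prop:contagion}~(ii). For $\eps=cn^{-9/4}$, with a smaller $c$, the action of any $\eps$-equilibrium at $(t_-,0)$ then reveals whether the formula is satisfiable. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no planner runs in time polynomial in $d$, $1/\eps$ and the length of a program that evaluates the coefficients efficiently.
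\end{remark}

\section{Extension to On-Path Equilibria}\label{sec:path}
An on-path equilibrium may disregard the bonus of Section~\ref{sec:cost}. More seriously, it may behave arbitrarily on small sets, and a contagion would amplify such errors as readily as it amplifies the bonus. The next theorem therefore needs a different construction.

\begin{theorem}\label{thm:path}
Let Assumption~\ref{ass} hold and let $\delta$ be non-exponential. There is an absolute constant $\gamma>0$, and there are $c,\eps_0,d_0>0$ depending only on $T$, $\ell$ and $\delta$, such that
\[
\mathcal Q^{\rm path}(d,\eps)\ge\exp\big(c\min\{d,\eps^{-\gamma}\}\big)\qquad\text{for all }\eps\le\eps_0,\ d\ge d_0.
\]
\end{theorem}

The proof gives $\gamma=1/21120$; we have chosen the parameters for ease of verification. Together with Theorem~\ref{thm:main}~(i), the result shows that $\mathcal Q^{\rm path}$, like $\mathcal Q$, is polynomially bounded in $(d,1/\eps)$ exactly when $\delta$ is exponential.

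We first construct a stable network of averaging operators, and then realize it by the agent's selves. The network implements the Rudin--Shapiro recursion \cite{Rudin}. The use of a flat orthogonal transform to defeat sampling is familiar from Aaronson \cite{Aar}, and the simulation of a computation by players from Daskalakis et al.\ \cite{DGP}. Our way of turning binary choices into a linear response resembles Harsanyi's purification \cite{Har}.

Let $n$ be large, and redefine
\[
h:=n^{-64},\qquad R:=n^{12},\qquad L:=nR,\qquad\Delta:=e^{-1/2}R\sqrt h.
\]
Label each $z\in\Rb^n$ by $\iota(z):=(\lfloor z_i/\Delta\rfloor\bmod2)_{i\le n}\in\{0,1\}^n$. Let $\mathsf H(p,p'):=(p+p',p-p')/\sqrt2$. Given $f_0=(f_0^1,f_0^2):\{0,1\}^n\to\{\pm1/n\}^2$, define
\[
f_i(\iota):=\mathsf H\big(f^1_{i-1}(\iota),f^2_{i-1}(\iota\oplus e_i)\big),\qquad i=1,\dots,n,
\]
where $\oplus e_i$ flips the $i$-th bit. By induction, each entry of $f_i(\iota)$ is $2^{-i/2}$ times a signed sum of $2^i$ \emph{distinct} entries of $f_0$, one at each label that agrees with $\iota$ beyond the first $i$ bits. Call $f_0$ \emph{good} if all entries of all $f_i$ lie in $[-1,1]$. By Hoeffding's inequality, a uniformly random $f_0$ is good with probability at least $1-n2^{n+2}e^{-n^2/2}$.

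Fix a smooth $\Delta$-periodic function $\chi_\Delta:\Rb\to[0,1]$ that vanishes within distance $\sqrt h/2$ of $\Delta\mathbb Z$, equals $1$ at distance at least $\sqrt h$ from $\Delta\mathbb Z$, and satisfies $\|\chi_\Delta\|\le C/h$. The input of the network is
\[
\varphi_0(z):=f_0(\iota(z))\prod_{i\le n}\chi_\Delta(z_i).
\]
We have $\|\varphi_0\|\le Cn^2/h$, and near any point $\varphi_0$ depends on at most two entries of $f_0$.

On functions of $z$, consider the Markov operators
\[
\mathsf P\varphi(z):=\E[\varphi(z+\sqrt hN)],\qquad\mathsf Q_i\varphi(z):=\E[(1+\sin N_i)\varphi(z+\sqrt hN)].
\]
Since $\E[N_i\sin N_i]=e^{-1/2}$, the mean displacement in $R$ steps of $\mathsf Q_i$ is $\Delta e_i$. Divide the steps $j=1,\dots,L$ into $n$ consecutive blocks of length $R$. For $j$ in the $i$-th block, set
\[
\mathsf T_j(\varphi^1,\varphi^2):=\begin{cases}(\mathsf P\varphi^1,\mathsf Q_i\varphi^2),&j<iR,\\ \mathsf H(\mathsf P\varphi^1,\mathsf Q_i\varphi^2),&j=iR.\end{cases}
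\]
Let $\mu_n$ be the law of $\sqrt{t_-}N$ on $\Rb^n$, and write $\|\cdot\|_2$ for the norm of $L^2(\mu_n)$. One step of $\mathsf P$ or $\mathsf Q_i$ moves a point by at most $2\sqrt{nh}$ on average, and so changes $\mu_n$ by at most $C\sqrt{nh}$ in total variation. By Jensen's inequality and the orthogonality of $\mathsf H$,
\begin{equation}\label{nonexp}
\|\mathsf K\varphi\|_2\le\|\varphi\|_2+C(nh)^{1/4}\qquad\text{for }\mathsf K\in\{\mathsf P,\mathsf Q_i,\mathsf T_j\}\text{ and }|\varphi|_\infty\le2.
\end{equation}

\begin{lemma}\label{lem:net}
Let $f_0$ be good. Suppose that $\psi_0,\dots,\psi_L:\Rb^n\to[-1,1]^2$ are Borel, and that $\|\psi_0-\varphi_0\|_2$ and all $\|\psi_j-\clip(\mathsf T_j\psi_{j-1})\|_2$ are $O((nh)^{1/4})$. Then $\|\psi_L-f_n\circ\iota\|_2\le Cn^{-3/2}$.
\end{lemma}
\begin{proof}
Fix a block $i$. Start from $\Phi_{(i-1)R}:=f_{i-1}\circ\iota$, and set $\Phi_j:=\mathsf T_j\Phi_{j-1}$ within the block. For $j<iR$ only Markov operators have been applied, so $\Phi_j$ takes values in $[-1,1]^2$. So does $f_i\circ\iota$. As $\clip$ is $1$-Lipschitz and fixes these functions, \eqref{nonexp} gives
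\[
\|\psi_{iR}-f_i\circ\iota\|_2\le\|\psi_{(i-1)R}-f_{i-1}\circ\iota\|_2+CR(nh)^{1/4}+\|\Phi_{iR}-f_i\circ\iota\|_2.
\]
The displacements under $\mathsf P^R$ and $\mathsf Q_i^R$ differ from $0$ and $\Delta e_i$, respectively, by vectors whose coordinates have variance at most $CRh$. Under $\mu_n$, each coordinate of $z$ modulo $\Delta$ has a density bounded by $C/\Delta$. The probability that such a fluctuation changes the label is therefore at most
\[
Cn\sqrt{Rh}/\Delta\le Cn^{-5}.
\]
Since $\iota(z+\Delta e_i)=\iota(z)\oplus e_i$, we obtain $\|\Phi_{iR}-f_i\circ\iota\|_2\le Cn^{-5/2}$. Similarly, $\|\varphi_0-f_0\circ\iota\|_2^2\le Cn\sqrt h/\Delta\le Cn^{-11}$. Summing over the blocks gives a total error of at most $Cn^{-3/2}+CL(nh)^{1/4}$, and $L(nh)^{1/4}=n^{-11/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}
We use a model \eqref{hard} with $a_0=-1$, $y\in\Rb^4$ and $z\in\Rb^n$. In this proof $\xi:=(w,y)\in\Rb^5$, the indices $\alpha,\beta$ range over $\{1,2,3,4\}$, and $\alpha\wedge2:=\min\{\alpha,2\}$.

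\medskip\noindent{\bf Step 1: Write the network with four channels.}
For $j$ in the $i$-th block, set
\[
(S_{j-1}^1,\dots,S_{j-1}^4)(z):=\big(1,\,1,\,\sin(z_i/\sqrt h),\,\cos(z_i/\sqrt h)\big),
\]
and let $S_L^\alpha:=0$. The addition formula for the sine gives
\[
\mathsf Q_i\varphi=\mathsf P\varphi+S^4_{j-1}\mathsf P[S^3_{j-1}\varphi]-S^3_{j-1}\mathsf P[S^4_{j-1}\varphi].
\]
Hence there are functions $M_j^{\beta\alpha}(z)$, with $|M_j^{\beta\alpha}|\le1$, $\|M_j^{\beta\alpha}\|\le C/h$ and $M_j^{2\alpha}=M_j^{3\alpha}=M_j^{4\alpha}$, such that for every bounded $\varphi=(\varphi^1,\varphi^2)$,
\begin{equation}\label{channels}
\sum_\alpha M_j^{\beta\alpha}\,\mathsf P\big[S_{j-1}^\alpha\varphi^{\alpha\wedge2}\big]=(\mathsf T_j\varphi)^{\beta\wedge2}.
\end{equation}

\medskip\noindent{\bf Step 2: Assign a cell of selves to each step and channel.}
Let $\Lambda:=2\sqrt{\ln(1/h)}$, so that $e^{-\Lambda^2/2}=h^2$. For $0\le j\le L$, set
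\begin{gather*}
t_j:=t_-+(L+1-j)h,\qquad\xi_{j\alpha}:=\big(j\Lambda\sqrt h,\ (-1)^j\sqrt h\,e_\alpha\big),\\
\mathcal C_{j\alpha}:=\{(t,\xi):|t-t_j|\le h^{22},\ |\xi-\xi_{j\alpha}|_\infty\le h^2\}.
\end{gather*}
For large $n$, these cells are disjoint and lie in $\{t_-\le t\le t_-+1/n,\ |\xi|\le1\}$. Fix a smooth probability density $\chi_1$ supported in $(-1,1)$, and define
\[
\chi_{j\alpha}(t,\xi):=\chi_1\Big(\frac{t-t_j}{h^{22}}\Big)\prod_{l=1}^5\chi_1\Big(\frac{(\xi-\xi_{j\alpha})_l}{h^2}\Big),\qquad
\vartheta_j(t):=2\int_{-\infty}^{(t-t_j)/h^{22}}\chi_1(v)\,dv-1.
\]
Then $\chi_{j\alpha}$ has integral $\omega:=h^{32}$, and $\vartheta_j$ is uniformly distributed on $[-1,1]$ under the density $\chi_{j\alpha}/\omega$.

Let $p_u$ be the heat kernel on $\Rb^5$. For $s>t$, define
\[
\mathcal K(t,\xi;s,\xi'):=k(t,s)\,e^{-(T-s)/2}\cos(w')\,\frac{y'-y}{s-t}\,p_{s-t}(\xi'-\xi)\in\Rb^4.
\]
We claim that, for $(t,\xi)\in\mathcal C_{j\beta}$,
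\begin{equation}\label{kernel}
\mathcal K(t,\xi;s,\xi')=\begin{cases}D_{j\beta\alpha}(e_\alpha+e_\beta)+O(h),&(s,\xi')\in\mathcal C_{j-1,\alpha},\\ O(h^{2l-2}),&(s,\xi')\in\mathcal C_{j-l,\alpha},\ l\ge2,\end{cases}
\end{equation}
with numbers satisfying $c\le|D_{j\beta\alpha}|\le C$. Indeed, between the centers of $\mathcal C_{j\beta}$ and $\mathcal C_{j-1,\alpha}$ we have $s-t=h$, $|w'-w|=\Lambda\sqrt h$ and $y'-y=\pm\sqrt h(e_\alpha+e_\beta)$. So $p_h(\xi'-\xi)$ is of exact order $h^{-5/2}h^2$, and $|k(t,s)|$ is of exact order $h$ by \eqref{ksign}. Moving within the cells changes $\mathcal K$ by $O(\Lambda h^{3/2})$. For $l\ge2$, the Gaussian exponent is at least
\[
\frac{(l\Lambda\sqrt h-2h^2)^2}{2(lh+2h^{22})}\ge\frac{l\Lambda^2}2-1,
\]
and the other factors are $O(h^{-2})$. This proves \eqref{kernel}.

For each $\beta$, the four vectors $e_\alpha+e_\beta$ form a basis of $\Rb^4$. We may thus define $B_j^\beta(z)\in\Rb^4$, for $j\ge1$, by
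\[
D_{j\beta\alpha}\,(e_\alpha+e_\beta)\cdot B_j^\beta(z)=M_j^{\beta\alpha}(z),\qquad\alpha=1,\dots,4,
\]
and we let $B_0^\beta:=0$. Then $|B_j^\beta|\le C$ and $\|B_j^\beta\|\le C/h$. With $\kappa:=h\omega=h^{33}$ and $\nu:=\kappa^3\omega=h^{131}$, the model is
\begin{equation}\label{netmodel}
b:=\sum_{j,\beta}\chi_{j\beta}(t,\xi)\big(\kappa^2S_j^\beta(z),\ \kappa B_j^\beta(z),\ 0\big),\qquad
m:=\nu\sum_{j,\beta}\chi_{j\beta}(t,\xi)\big(\vartheta_j(t)-\one_{\{j=0\}}\varphi_0^{\beta\wedge2}(z)\big).
\end{equation}
A time derivative, or two space derivatives, cost at most a factor $Ch^{-22}$. So the model belongs to $\mathcal M_{n+5}$ for large $n$. Only $m$ depends on $f_0$.

\medskip\noindent{\bf Step 3: Compute the incentives under an arbitrary policy.}
Given any policy, define
\[
\psi_j^\beta(z):=\frac1\omega\int\chi_{j\beta}(t,\xi)\,\bar a(t,\xi,z)\,dt\,d\xi,\qquad
Y_j^\beta:=\sum_\alpha M_j^{\beta\alpha}\,\mathsf P\big[S_{j-1}^\alpha\psi_{j-1}^\alpha\big]\quad(j\ge1),
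\]
and $Y_0^\beta:=\varphi_0^{\beta\wedge2}$. Since $|b|\le C\kappa$, $|\mathfrak c|\le C\kappa^2$ and $|m|\le C\kappa^3$, Lemma~\ref{lem:lin} gives $|U_x|\le C\kappa^2$. Hence $|\mathcal R_t|\le C\kappa^3=C\kappa^2\omega h$.

Fix $(t,\xi)\in\mathcal C_{j\beta}$ with $j\ge1$, and consider the $y$-component $G^y$ of \eqref{G}. Cells with a first index larger than $j$ lie in the past and contribute nothing. Cells with first index $j$ contribute at most
\[
C\kappa^2\int_0^{2h^{22}}u^{1/2}du\le C\kappa^2\omega h.
\]
The cell $\mathcal C_{j-l,\alpha}$, for $l\ge1$, contributes
\[
\kappa^2\int\chi_{j-l,\alpha}(s,\xi')\,\mathcal K(t,\xi;s,\xi')\,P_{s-t}\big[S_{j-l}^\alpha\,\bar a(s,\xi',\cdot)\big](z)\,ds\,d\xi'.
\]
By \eqref{kernel}, the terms with $l\ge2$ sum to $O(\kappa^2\omega h^2)$. For $l=1$, the kernels of $P_{s-t}$ and $\mathsf P$ on $\Rb^n$ differ by at most $Cnh^{21}\le h$ in total variation. Therefore
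\[
G^y(t,\xi,z)=\kappa^2\omega\Big(\sum_\alpha D_{j\beta\alpha}(e_\alpha+e_\beta)\,\mathsf P\big[S_{j-1}^\alpha\psi_{j-1}^\alpha\big](z)+O(h)\Big).
\]
The $w$-component of $b$ contributes $O(\kappa^4\chi_{j\beta})=O(\nu h\chi_{j\beta})$ to $b\cdot G$. By the definition of $B_j^\beta$, we conclude that
\begin{equation}\label{incentive}
A(t,\xi,z)=\nu\,\chi_{j\beta}(t,\xi)\big(Y_j^\beta(z)-\vartheta_j(t)+O(h)\big)\qquad\text{on }\mathcal C_{j\beta}\times\Rb^n.
\end{equation}
This also holds for $j=0$, because $B_0^\beta=0$.

\medskip\noindent{\bf Step 4: Show that every on-path equilibrium runs the network.}
Let $\pi$ be an on-path $\eps$-equilibrium with $\eps\le h^{330}$, and let $\mathcal Y:=\int_0^Tg^\pi(t,X_t)dt\le C$. By Girsanov's theorem, Wiener measure has a density with respect to the law of $X$ whose second moment is at most $e^T$. The Cauchy--Schwarz inequality gives
\[
\E\int_0^Tg^\pi(t,W_t)\,dt\le e^{T/2}\big(\E^\pi_{0,0}\mathcal Y^2\big)^{1/2}\le C\sqrt\eps.
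\]
On each cell, $t_-\le t\le t_-+1/n$ and $|\xi|\le1$. There the density of $W_t$ at $(\xi,z)$ is at least $c(t_-/t)^{n/2}\ge c$ times that of $\mu_n$ at $z$. Thus
\begin{equation}\label{cellgap}
\int_{\Rb^n}\int_{\mathcal C_{j\beta}}g^\pi(t,\xi,z)\,dt\,d\xi\,\mu_n(dz)\le Ch^{165}.
\end{equation}

By Lemma~\ref{lem:two}, $g^\pi=|A|\,|\bar a-\sgn A|$. If $|Y_j^\beta-\vartheta_j|$ exceeds a large multiple of $h$, then \eqref{incentive} fixes the sign of $A$ and gives $|A|\ge\nu h\chi_{j\beta}$. Hence, on $\mathcal C_{j\beta}\times\Rb^n$,
\[
\chi_{j\beta}\,\big|\bar a-\sgn(Y_j^\beta-\vartheta_j)\big|\le\frac{g^\pi}{\nu h}+2\chi_{j\beta}\one_{\{|Y_j^\beta-\vartheta_j|\le Ch\}}.
\]
As $\vartheta_j$ is uniform, the average of $\sgn(Y_j^\beta-\vartheta_j)$ under $\chi_{j\beta}/\omega$ is $\clip(Y_j^\beta)$. Integrating, and using \eqref{cellgap} with $\nu h\omega=h^{164}$, we find that $\psi_j^\beta-\clip(Y_j^\beta)$ has norm $O(h)$ in $L^1(\mu_n)$. It is bounded by $2$, so
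\[
\|\psi_j^\beta-\clip(Y_j^\beta)\|_2\le C\sqrt h\qquad\text{for all }j,\beta.
\]
Since $Y_j^2=Y_j^3=Y_j^4$, the functions $\psi_j^3$ and $\psi_j^4$ are within $C\sqrt h$ of $\psi_j^2$. By \eqref{channels} and \eqref{nonexp}, the pairs $\psi_j:=(\psi_j^1,\psi_j^2)$ satisfy the hypotheses of Lemma~\ref{lem:net}. If $f_0$ is good, it follows that
\begin{equation}\label{output}
\|\psi_L^1-f_n^1\circ\iota\|_2\le Cn^{-3/2}.
\end{equation}

\medskip\noindent{\bf Step 5: Count the queries.}
Consider a planner of cost $Q$ for on-path $\eps$-equilibria in $\mathcal M_{n+5}$, with $\eps\le h^{330}$. Draw a uniform $f_0$, the seed, and $z\sim\mu_n$, all independently. Call the planner $n^4$ times at points $(t,\xi,z)$, with $(t,\xi)$ drawn each time from $\chi_{L1}/\omega$. Let $\hat\psi$ be the average of the returned actions. Given $f_0$, the seed and $z$, it has mean $\psi_L^1(z)$ and variance at most $n^{-4}$.

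With probability at least $\frac23-o(1)$, $f_0$ is good and the planner's policy is an on-path $\eps$-equilibrium. By \eqref{output} and Chebyshev's inequality,
\begin{equation}\label{predict}
\mathbb P\big(|n\hat\psi-nf_n^1(\iota(z))|\le n^{-1/4}\big)\ge\tfrac23-o(1)\qquad\text{as }n\to\infty.
\end{equation}

On the other hand, each query depends on at most two entries of $f_0$; let us reveal both. Suppose that $2n^4Q\le2^{n-1}$. Condition on $z$, on all random numbers of the algorithm, and on the revealed entries. Then $\hat\psi$ is fixed, whereas $nf_n^1(\iota(z))$ is a constant plus a sum of at least $2^{n-1}$ independent symmetric variables with values $\pm2^{-n/2}$. The atoms of this sum are $2\cdot2^{-n/2}$ apart, and each has mass at most $C2^{-n/2}$. The probability in \eqref{predict} is therefore $O(n^{-1/4})$, a contradiction for large $n$.

We conclude that $Q>2^{n-2}n^{-4}$ whenever $n$ is large, $d\ge n+5$ and $\eps\le h^{330}=n^{-21120}$. Taking $\gamma:=1/21120$ and $n:=\min\{d-5,\lfloor\eps^{-\gamma}\rfloor\}$ completes the proof. \qed

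\end{document}
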